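# The golden ratio and the perturbation range of Korobov's feedback

Claude

*Autonomous unpublished manuscript*

We study the bounded feedback that Korobov and Revina apply to chains of integrators with unknown bounded perturbations. Let $N$ be the length of the longest chain, and let the superdiagonal elements be perturbed. Up to factors polynomial in $N$, the range of perturbations given by their theorem is $(17+12\sqrt2)^{-N}$, and the largest range in which the controllability function decreases is $(3+2\sqrt2)^{-N}$. We prove that, to the same accuracy, the true range of this feedback is $\varphi^{-N}$, where $\varphi=(1+\sqrt5)/2$. For large $N$ the upper bound comes from a constant perturbation of at most five elements that creates periodic trajectories in every neighborhood of the origin. For ranges $q^{-N}$ with $\varphi<q<3+2\sqrt2$, we find the worst ratio of the time of motion to the unperturbed time, within a factor of 17 as $N\to\infty$. A local version covers the general perturbations of Korobov and Revina.

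## 1. Introduction and Problem Statement

The controllability function method [2, 3] gives an explicit bounded feedback that brings a linear system to the origin in finite time. Korobov and Revina [1] asked how large unknown perturbations may be if the feedback designed for the unperturbed system is to keep this property, and they gave a sufficient bound. Here we determine how far that bound can be improved.

As in [1], consider the system
$$\dot x=(A_0+K+R(t,x))x+B_0u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad \|u\|\le1. \tag{1.1}$$
The pair $(A_0,B_0)$ consists of $r$ chains of integrators of lengths $n_1\ge\dots\ge n_r$. The known constant matrix $K$ vanishes outside the rows containing a control. The matrix $R$ is unknown. We put $N=n_1$ and assume $N\ge2$.

We number the coordinates $\xi_1,\dots,\xi_\nu$ of a chain of length $\nu$ starting from its control, which reverses the order used in [1]. The index $k$ is called the *depth* of $\xi_k$, and $e_k$ is the corresponding basis vector. If $K=0$ and only the nonzero elements of $A_0$ are perturbed, the $l$-th chain has the form
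$$\dot\xi_1=u_l,\qquad \dot\xi_{k+1}=(1+\rho_k(t,x))\,\xi_k,\quad k=1,\dots,n_l-1. \tag{1.2}$$

**Definition 1.1.** A *perturbation of size at most* $\Delta$ is a continuous matrix function $R(t,x)$ whose elements do not exceed $\Delta$ in absolute value. It is *superdiagonal* if its only nonzero elements are the $\rho_k$ in (1.2). It is *general* if a coordinate of depth $j$ enters the equation of depth $k$ only when $k=1$, or when both belong to one chain and $k\le j+1$.

These are the two structures treated in [1]. Throughout, $u(x)$ is the control of [1] and $\Theta(x)$ is its controllability function. Both are recalled in Section 2.

**Definition 1.2.** The *true range* $\Delta_*$ is the supremum of those $\Delta$ for which $u(x)$ steers every point of some neighborhood of the origin to the origin in finite time, under every superdiagonal perturbation of size at most $\Delta$. The *monotonicity range* $\Delta_\Theta$ is the supremum of those $\Delta$ for which all such perturbations give $\dot\Theta<0$ at every $x\ne0$.

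Let $\Delta_G$ be the supremum of the ranges given by [1, Theorem 3.1]. Then $\Delta_G\le\Delta_\Theta\le\Delta_*$. Write $a\approx b$ if $N^{-C}\le a/b\le N^{C}$ with an absolute constant $C$. We prove that
$$\Delta_G\approx(17+12\sqrt2)^{-N},\qquad \Delta_\Theta\approx(3+2\sqrt2)^{-N},\qquad \Delta_*\approx\Big(\frac{1+\sqrt5}{2}\Big)^{-N}. \tag{1.3}$$
The three bases are about $33.97$, $5.83$ and $1.62$.

The last relation follows from a more precise result. For $\gamma<1$ set
$$\beta(\gamma)=\begin{cases}\dfrac{1+\sqrt{5-4\gamma}}{2\sqrt{1-\gamma}},&\gamma\le\dfrac45,\\[3mm] \left(\dfrac{1+\sqrt{1+\gamma}}{1+\sqrt{1-\gamma}}\right)^{2},&\dfrac45\le\gamma<1,\end{cases}\qquad L(\gamma)=\frac{4\beta(\gamma)}{(\beta(\gamma)-1)^2}. \tag{1.4}$$
The function $\beta$ is continuous and increases strictly from $1$ to $\lambda:=3+2\sqrt2$, with $\beta(0)=\varphi$. We have $L>1$ always, and $L<17$ for $\gamma\ge0$. Fix $\gamma$ and $q>1$, let $N$ be large, and consider superdiagonal perturbations of size at most $q^{-N}$.

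- If $q>\beta(\gamma)$, every trajectory satisfies $\Theta(x(t))<L\Theta(x_0)-\gamma t$ until it reaches the origin.
- If $q<\beta(\gamma)$, some constant perturbation has a trajectory with $\Theta(x(t))=\Theta(x_0)-\gamma t$.

Controllability functions equal to the time of motion are studied in [3, 7]. Systems with a single perturbation are treated in [4]. In [1, 5] and in the later paper [6], the range is obtained from the negativity of $\dot\Theta$. The implicit Lyapunov function approach [8] also rests on a pointwise decrease condition. By (1.3), an argument requiring $\dot\Theta<0$ misses the true range of this control by an exponential factor.

We therefore allow $\Theta$ to increase for a while and compare it with a linear function of time. The tools are the small-gain argument [9] and a product formula of Bailey [10]. Orthogonal polynomials were used to analyze the matrix of this feedback by Ovseevich [11]. The powers of $1+\sqrt2$ in (1.3) are familiar from the conditioning of the Hilbert matrix [12].

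The results concern this particular control, and other feedback laws may tolerate more. The powers of $N$ are not optimized, so the improvement over [1] is an improvement for long chains.

Section 2 collects the known facts that we use. Section 3 proves the sufficient ranges (Sections 3.1 and 3.2), constructs the extremal perturbations (Section 3.3), derives (1.3) (Section 3.4), and ends with an example.

## 2. Background: the Control and Some Classical Identities

Let $J$ be the diagonal matrix of depths, and put $d(\theta)=\theta^{-J}$ for $\theta>0$. Set
$$F^{-1}=\int_0^1(1-t)e^{-A_0t}B_0B_0^*e^{-A_0^*t}\,dt,\qquad F^1=FJ+JF,\qquad \|x\|_F=(Fx,x)^{1/2}.$$
The matrices $F$ and $F^1$ are positive definite and block diagonal, with one block for each chain. They satisfy [1, Section 3]
$$FA_0+A_0^*F-FB_0B_0^*F=-F^1. \tag{2.1}$$
For $x\neq0$ the norm $\|d(\theta)x\|_F$ decreases strictly in $\theta$. The controllability function and the control are defined by
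$$\|d(\Theta(x))x\|_F^2=2a_0,\qquad u(x)=v(x)-B_0^*Kx,\qquad v(x)=-\tfrac12B_0^*F\,d(\Theta(x))x, \tag{2.2}$$
with $\Theta(0)=0$ and $v(0)=0$. The matrix $D(\theta)$ of [1] equals $\theta^{1/2}d(\theta)$.

**Theorem 2.1** ([1, Theorems 2.1 and 3.1]). *Given $c>0$, for all sufficiently small $a_0>0$ one has $\|u(x)\|\le1$ in $Q=\{x:\Theta(x)\le c\}$, and in all of $\mathbb R^n$ if $K=0$. If $R=0$, then $\dot\Theta=-1$. Let $1/\Delta_G$ be the spectral radius of*
$$\widetilde G=|(F^1)^{-1}|\,(FA_0+A_0^*F),$$
*where the absolute value is taken elementwise. If $0<\gamma<1$ and $R$ is superdiagonal of size at most $(1-\gamma)\Delta_G$, then $\dot\Theta\le-\gamma$.*

We fix such $c$ and $a_0$. The closed-loop system
$$\dot x=(A_0+R(t,x))x+B_0v(x) \tag{2.3}$$
does not contain $K$. After multiplying $x$ by a constant, we may assume $2a_0=1$ when studying (2.3). A trajectory that has reached the origin is continued by zero.

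Put $R_\theta=\theta\, d(\theta)R\,d(\theta)^{-1}$. For superdiagonal perturbations $R_\theta=R$. For any positive differentiable function $\theta(t)$, the vector $z=d(\theta)x$ satisfies
$$\theta\dot z=(A_0-\dot\theta J+R_\theta)z+B_0v(x). \tag{2.4}$$
If $\theta=\Theta(x)$, then $\|z\|_F=1$, and (2.1) gives the formula of [1]
$$\dot\Theta=-1+\frac{2(Fz,R_\Theta z)}{(F^1z,z)}. \tag{2.5}$$

Next, let
$$p_{m,k}=\frac{(m+k)!}{k!\,(m-k)!}\quad(0\le k\le m),\qquad p_{m,k}=0\quad(k>m).$$
The Legendre polynomials satisfy [13]
$$P_m(1+2t)=\sum_{k}p_{m,k}\frac{t^k}{k!},\qquad (1+y)(P_m'-P_{m-1}')(y)=m(P_m+P_{m-1})(y), \tag{2.6}$$
$$\frac{e^{ma}}{2\sqrt m}\le P_m(\cosh a)\le e^{ma}\qquad(m\ge1,\ a\ge0). \tag{2.7}$$
For (2.7), recall that $P_m(\cosh a)$ is a convex combination of the $e^{(m-2j)a}$, $0\le j\le m$, in which $e^{ma}$ has the weight $4^{-m}\binom{2m}m\ge1/(2\sqrt m)$.

Finally, Bailey's formula [10] is the following identity of power series in $X$:
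$${}_2F_1(a,b;h;X)\;{}_2F_1(a,b;a+b-h+1;X)={}_4F_3\!\left(\begin{matrix}a,\ b,\ \frac{a+b}2,\ \frac{a+b+1}2\\ a+b,\ h,\ a+b-h+1\end{matrix};\,4X(1-X)\right). \tag{2.8}$$
It holds when no lower parameter is a nonpositive integer. We use only $a=-\nu$, $b=\nu+1$, in which case both sides are polynomials.

## 3. The Range of Admissible Perturbations

We first describe $F$. In a chain of length $\nu$ we use the following notation:

- $p_k=p_{\nu,k}$ for $0\le k\le\nu$, and $f_k=e_k/p_k$ for $1\le k\le\nu$;
- $\ell_m(x)=\sum_{k\ge1}p_{m,k}\xi_k$ for $0\le m\le\nu$;
- $W=\operatorname{diag}(p_1,\dots,p_\nu)$.

For the whole system, $W$ is the diagonal matrix made of these blocks. The ratio
$$\frac{p_{k+1}}{p_k}=\frac{(\nu+k+1)(\nu-k)}{k+1}\qquad(0\le k<\nu) \tag{3.1}$$
decreases in $k$. It is at least $2(\nu-k)$, and for $k\ge1$ it is at most $\nu^2$.

**Lemma 3.1.** *In a chain of length $\nu$,*
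$$\|x\|_F^2=\sum_{m=1}^\nu\frac{(\ell_m(x)-\ell_{m-1}(x))^2}{2m},\qquad (Fx,e_1)=\ell_\nu(x),\qquad \frac1{2\nu^3}\le(Ff_j,f_k)\le\frac1{2\nu}. \tag{3.2}$$
*For the whole system and every $\vartheta>0$,*
$$F\le F^1\le4N^2F,\qquad \|B_0^*Fx\|\le\sqrt{N(N+1)}\,\|x\|_F, \tag{3.3}$$
$$\|Wd(\vartheta)^{-1}x\|\le P_N(1+2\vartheta)\|x\|_F,\qquad \|x\|_F\le\|Wx\|\le\lambda^N\|x\|_F. \tag{3.4}$$

*Proof.* All the matrices are block diagonal, so it suffices to consider one chain. The coordinates of $e^{-A_0t}e_1$ are $(-t)^{k-1}/(k-1)!$. By (2.6),
$$h_m(t):=(\ell_m-\ell_{m-1})(e^{-A_0t}e_1)=2(P_m'-P_{m-1}')(1-2t),$$
$$(1-t)h_m(t)=m(P_m+P_{m-1})(1-2t).$$
Since $h_m$ has degree $m-1$, these polynomials are orthogonal with the weight $1-t$, and
$$\int_0^1(1-t)h_m^2\,dt=m\int_{-1}^1P_{m-1}P_m'\,dy=2m.$$
Hence the matrix $S$ with rows $(\ell_m-\ell_{m-1})/\sqrt{2m}$ satisfies $SF^{-1}S^*=I$, that is, $F=S^*S$. This is the first relation in (3.2). The second follows because $(\ell_m-\ell_{m-1})(e_1)=2m$. In particular $\|e_1\|_F^2=\nu(\nu+1)$, which gives the second part of (3.3).

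The numbers
$$\pi_k(m)=(\ell_m-\ell_{m-1})(f_k)=\frac{2m}{(k-1)!\,p_k}\prod_{l=1}^{k-1}(m^2-l^2),\qquad 1\le m\le\nu,$$
are nonnegative and have sum 1. The quotient $\pi_k(m)/(2m)$ is nondecreasing in $m$, and $\pi_k(\nu)=2k/(\nu+k)$ lies in $[1/\nu,1]$. Since $(Ff_j,f_k)=\sum_m\pi_j(m)\pi_k(m)/(2m)$, the last relation in (3.2) follows. It implies $\|x\|_F\le\|Wx\|$.

Direct integration gives
$$(F^{-1})_{jk}=\frac{(-1)^{j+k}}{(j-1)!\,(k-1)!\,(j+k-1)(j+k)}. \tag{3.5}$$
Thus $|\xi_k|\le (F^{-1})_{kk}^{1/2}\|x\|_F\le\|x\|_F/k!$. Together with (2.6) and (2.7), this proves the rest of (3.4).

By (3.5), the matrix $F^{-1}F^1F^{-1}=JF^{-1}+F^{-1}J$ is the integral defining $F^{-1}$ with the weight $1-t$ removed. So we must compare $\int_0^1P^2$ with $\int_0^1(1-t)P^2$ for polynomials $P$ of degree less than $\nu$. The first integral is clearly the larger. The Legendre expansion gives $\max_{[0,1]}P^2\le\nu^2\int_0^1P^2$. Hence at least half of $\int_0^1P^2$ comes from the set where $1-t\ge1/(2\nu^2)$. This proves the first part of (3.3). ∎

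We now turn to the estimate that produces the function $\beta$. Fix $\gamma<1$ and a real $\omega$, not both zero. In a chain of length $\nu$ put
$$Z_k=\prod_{j=1}^k\frac1{i\omega-j\gamma},\qquad \tau_k=p_kZ_k,\qquad b_k=\binom{\nu+k}{2k}(1-\gamma)^{-k},\qquad Y_m=\sum_{k=0}^mp_{m,k}Z_k,$$
where $Z_0=1$. Thus $Y_\nu=\tau_0+\dots+\tau_\nu$.

**Lemma 3.2.** *With $\beta=\beta(\gamma)$ we have*
$$|Y_\nu|^2=\sum_{k=0}^\nu\binom{2k}{k}\frac{(\nu+k)!}{(\nu-k)!}(1-\gamma)^k|Z_k|^2=\sum_{k=0}^\nu\frac{|\tau_k|^2}{b_k}, \tag{3.6}$$
$$\sum_{k=0}^\nu|\tau_k|\le6\nu^2\beta^\nu|Y_\nu|. \tag{3.7}$$

*Proof.* For $\gamma\ne0$ take $a=-\nu$, $b=\nu+1$, $h=1-i\omega/\gamma$ and $X=1/\gamma$ in (2.8). Then
$$(a)_k(b)_k=(-1)^k\frac{(\nu+k)!}{(\nu-k)!},\qquad \frac1{(h)_k}=(-\gamma)^kZ_k,\qquad 2-h=\bar h.$$
The left side of (2.8) is $Y_\nu\overline{Y_\nu}$. Since $4^k(1/2)_k/k!=\binom{2k}k$, the right side is the first sum in (3.6). The two sums agree term by term. The case $\gamma=0$ follows by continuity.

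Let $\gamma\le4/5$. Then $(1-\gamma)^{-1}=(\beta-\beta^{-1})^2$. By Pascal's rule, the sums $\Sigma_\nu=\sum_kb_k$ satisfy
$$\Sigma_{\nu+1}=(\beta^2+\beta^{-2})\Sigma_\nu-\Sigma_{\nu-1},\qquad \Sigma_0=1,\quad \Sigma_1=\beta^2-1+\beta^{-2}.$$
Therefore
$$\sum_{k=0}^\nu b_k=\frac{\beta^{2\nu+1}+\beta^{-2\nu-1}}{\beta+\beta^{-1}}\in\big[\tfrac12\beta^{2\nu},\,\beta^{2\nu}\big]. \tag{3.8}$$
For $\gamma=0$ this is the Fibonacci number with index $2\nu+1$. The Cauchy–Schwarz inequality and (3.6) now give (3.7), even without the factor $6\nu^2$.

Let $\gamma>4/5$. Denote by $\tau_k^0=p_k\gamma^{-k}/k!$ the value of $|\tau_k|$ at $\omega=0$. By (2.6) and (3.6),
$$\sum_k\tau_k^0=P_\nu(2/\gamma+1),\qquad \sum_k\frac{(\tau_k^0)^2}{b_k}=P_\nu(2/\gamma-1)^2. \tag{3.9}$$
These two identities hold for all $0<\gamma<1$. Let $j$ be the index of the largest term in the second sum. The quotient $\tau_k^0/b_k=\binom{2k}k((1-\gamma)/\gamma)^k$ is nonincreasing in $k$, so $b_k\le b_j$ for $k\le j$. For such $k$, (3.6) gives $|\tau_k|\le\sqrt{b_j}\,|Y_\nu|$. For $k>j$ we have $|\tau_k|\le|\tau_j|\,\tau_k^0/\tau_j^0$. In both cases
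$$|\tau_k|\le P_\nu(2/\gamma+1)\frac{\sqrt{b_j}}{\tau_j^0}|Y_\nu|\le\sqrt{\nu+1}\,\frac{P_\nu(2/\gamma+1)}{P_\nu(2/\gamma-1)}|Y_\nu|.$$
If $\cosh a=2/\gamma\pm1$, then $e^a=(1+\sqrt{1\pm\gamma})^2/\gamma$. By (2.7), the quotient of Legendre polynomials is at most $2\sqrt\nu\,\beta^\nu$. Summation over $k$ gives (3.7). ∎

**Lemma 3.3.** *Let $\gamma<1$, $\sigma=\min\{1,1-\gamma\}$ and $\mathcal A=A_0+\gamma J-B_0B_0^*F$. Then*
$$\int_0^\infty\|We^{\mathcal As}W^{-1}\|\,ds\le\Gamma:=7N^4\beta^N/\sigma.$$

*Proof.* By (2.1) and (3.3),
$$F\mathcal A+\mathcal A^*F=-(1-\gamma)F^1-FB_0B_0^*F\le-\sigma F.$$
So $\mathcal A$ is stable, and (3.4) gives $\|We^{\mathcal As}W^{-1}\|\le\lambda^Ne^{-\sigma s/2}$. Since $\lambda<e^2$, the integral over $s\ge4N/\sigma$ is at most $2/\sigma$.

Consider one chain and let $\omega\neq0$. We solve $(i\omega-\mathcal A)x=f_j$. With $\xi_0:=-\ell_\nu(x)$, the equations read
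$$(i\omega-k\gamma)\xi_k=\xi_{k-1}+\delta_{kj}/p_j\quad(1\le k\le\nu),\qquad \sum_{k=0}^\nu p_k\xi_k=0.$$
Thus $\xi_k/Z_k$ equals $\xi_0$ for $k<j$ and $\xi_0+1/(p_jZ_{j-1})$ for $k\ge j$. Eliminating $\xi_0$, we find the elements $G_{kj}=p_k\xi_k$ of $W(i\omega-\mathcal A)^{-1}W^{-1}$:
$$G_{kj}=\frac{\tau_k\sum_{l<j}\tau_l}{p_jZ_{j-1}Y_\nu}\quad(k\ge j),\qquad G_{kj}=-\frac{\tau_k\sum_{l\ge j}\tau_l}{p_jZ_{j-1}Y_\nu}\quad(k<j).$$

In every product $\tau_k\tau_l$ occurring here, both $j-1$ and $j$ lie in the closed interval between $k$ and $l$. The sequence $|\tau_k|$ is log-concave, because (3.1) decreases and $|i\omega-k\gamma|$ does not decrease. Hence $|\tau_k\tau_l|\le|\tau_{j'}\tau_{k+l-j'}|$ for $j'=j-1$ and for $j'=j$. Moreover,
$$p_jZ_{j-1}=(i\omega-j\gamma)\tau_j=\frac{p_j}{p_{j-1}}\,\tau_{j-1},\qquad \frac{p_j}{p_{j-1}}\ge2.$$
Using both choices of $j'$ and then (3.7), we obtain
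$$|G_{kj}|\le\frac{\sum_l|\tau_l|}{|Y_\nu|\max\{2,|\omega|\}}\le\frac{6\nu^2\beta^\nu}{\max\{2,|\omega|\}}.$$

By Plancherel's theorem, the squared Frobenius norm of this block of $We^{\mathcal As}W^{-1}$ has integral at most $36\nu^6\beta^{2\nu}/\pi$. Blocks of equal length coincide, so
$$\int_0^\infty\|We^{\mathcal As}W^{-1}\|^2ds\le36N^7\beta^{2N}/\pi.$$
By the Cauchy–Schwarz inequality, the integral of the norm over $[0,4N/\sigma]$ is at most $6.8N^4\beta^N/\sigma$. Adding $2/\sigma$ proves the lemma. ∎

### 3.1. Superdiagonal perturbations

**Theorem 3.1.** *Let $\gamma<1$ and $\sigma=\min\{1,1-\gamma\}$, and let $\beta$, $L$ be given by (1.4). Let $R$ be a superdiagonal perturbation of size at most*
$$\Delta=\frac{\sigma^2}{100N^9}\,\beta^{-N}.$$
*Then every trajectory of (2.3) with $x(0)=x_0\ne0$ satisfies*
$$\Theta(x(t))<L\Theta(x_0)-\gamma t \tag{3.10}$$
*as long as $x(t)\neq0$. If $0<\gamma<1$, it reaches the origin at a time*
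$$T(x_0,R)\le\frac{L\,\Theta(x_0)}\gamma<\frac{17\,\Theta(x_0)}\gamma. \tag{3.11}$$
*In that case $\|u\|\le1$ along the trajectory whenever $\Theta(x_0)\le c/L$, and for every $x_0$ if $K=0$.*

*Proof.* Put $\theta(t)=L\Theta(x_0)-\gamma t$. By (3.1),
$$\|WR_{\theta}W^{-1}\|\le\delta:=\frac{\sigma^2}{100N^7}\,\beta^{-N}. \tag{3.12}$$
Apart from continuity, this is the only property of $R$ that we use.

Inequality (3.10) holds at $t=0$, since $L>1$. Suppose that it first fails at a time $t_1$, so that $\Theta(x(t_1))=\theta(t_1)>0$. Then $\dot\Theta\ge-\gamma$ at $t_1$.

Let $\bar x(t)$ be the trajectory of the unperturbed closed-loop system from the same point $x_0$. On $[0,t_1]$ put $z=d(\theta)x$ and $\bar z=d(\theta)\bar x$. We have $\|z\|_F\le1$ and
$$\Theta(\bar x(t))=\max\{\Theta(x_0)-t,\,0\}\le\theta(t)/L.$$
Hence $\|\bar z\|_F\le\|d(1/L)\bar z\|_F\le1$. Since $1+2/L=\cosh\ln\beta$, relations (3.4) and (2.7) give $\|W\bar z\|\le\beta^N$.

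Introduce a new time $s$ by $ds=dt/\theta$, and put $y=z-\bar z$. By (2.4),
$$\frac{dy}{ds}=\mathcal Ay+B_0\big(v(x)-v(\bar x)+B_0^*Fy\big)+R_\theta z,\qquad y(0)=0.$$
By (3.3), the vector in parentheses has norm at most $3\sqrt{N(N+1)}$. Also $\|WB_0\|=N(N+1)$, and $3(N(N+1))^{3/2}\le6N^3$.

Let $M$ be the maximum of $\|Wz\|$ on $[0,t_1]$. The variation of constants formula and Lemma 3.3 yield
$$M\le\beta^N+\Gamma(6N^3+\delta M)\le\frac{43N^7\beta^N}{\sigma}+\frac M{100}.$$
Thus $M\le44N^7\beta^N/\sigma$.

At the time $t_1$ we have $z=d(\Theta(x))x$. By (2.5), (3.3) and (3.4),
$$\dot\Theta\le-1+2\|R_\theta z\|_F\le-1+2\delta M\le-1+0.88\,\sigma<-\gamma.$$
This contradiction proves (3.10), and (3.11) follows. If $\gamma>0$ and $\Theta(x_0)\le c/L$, the trajectory stays in $Q$. The statements about the control now follow from Theorem 2.1. ∎

### 3.2. General perturbations

Let $R$ be a general perturbation of size at most $\Delta$. In passing to $R_\theta$, the element that carries depth $j$ into the equation of depth $k$ is multiplied by $\theta^{1+j-k}$. By (3.1), $p_{k+m}/p_k\ge2^mm!$ within each chain.

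We estimate a diagonal block of $WR_\theta W^{-1}$ by summing over its diagonals. Its norm is at most
$$\Delta\Big(N^2+\theta\sum_{m\ge0}\frac{(\theta/2)^m}{m!}\Big)\le2N^2e^\theta\Delta.$$
An off-diagonal block has only one nonzero row, whose elements are at most $\Delta N(N+1)(\theta/2)^j/j!$. Its norm obeys the same bound. Therefore $\|WR_\theta W^{-1}\|\le2rN^2e^\theta\Delta$.

If $\gamma>0$ and $\Theta(x_0)\le c/L$, the proof of Theorem 3.1 uses (3.12) only for $\theta\le c$ and $x\in Q$. This proves the following statement.

**Theorem 3.2.** *Let $0<\gamma<1$, and let $R$ be a general perturbation on $[0,\infty)\times Q$ of size at most*
$$\Delta=\frac{(1-\gamma)^2e^{-c}}{200\,rN^9}\,\beta(\gamma)^{-N}.$$
*Then every trajectory of (2.3) with $0<\Theta(x_0)\le c/L(\gamma)$ stays in $Q$, satisfies $\|u\|\le1$, and reaches the origin at a time satisfying (3.11).*

### 3.3. Constant perturbations that attain the bound

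We now show that the base $\beta(\gamma)$ cannot be lowered.

**Theorem 3.3.** *Fix $\gamma<1$. If $\gamma\ge4/5$, fix also a number $q$ with $1<q<\beta(\gamma)$. For all sufficiently large $N$ there is a constant superdiagonal perturbation $R$ with the following properties.*

*i) It has at most five nonzero elements. Its size is at most $C_\gamma N^3\beta(\gamma)^{-N}$ if $\gamma<4/5$, and at most $q^{-N}$ if $\gamma\ge4/5$.*

*ii) For every $\theta_0>0$, system (2.3) has a trajectory with $\Theta(x(t))=\theta_0-\gamma t$ for all $t\ge0$ at which the right side is positive.*

*For $\gamma=0$ these trajectories are periodic. For $\gamma<0$ they tend to infinity.*

*Proof.* We work in a chain of length $\nu=N$ and leave the other chains at zero. Constants in this proof may depend on $\gamma$ and $q$, but not on $N$.

*Step 1. Reduction to two equations.* Let $\omega>0$, and let $\varepsilon_1=0,\varepsilon_2,\dots,\varepsilon_N$ be real numbers greater than $-1$. Put
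$$V=\sum_{j=1}^N(1+\varepsilon_j)Z_je_j,\qquad 1+\rho_j=\frac{1+\varepsilon_{j+1}}{1+\varepsilon_j},$$
and let $R$ have the elements $\rho_j$. Suppose that
$$\ell_N(V)=-2,\qquad V^{\mathsf T}FV=0, \tag{3.13}$$
where the transpose is taken without conjugation. The first equation and the definition of $Z_j$ give
$$\big(A_0+\gamma J+R-\tfrac12B_0B_0^*F\big)V=i\omega V.$$
By the second equation, $\|\operatorname{Re}(e^{i\omega s}V)\|_F$ is a positive constant. Let $z(s)$ be $\operatorname{Re}(e^{i\omega s}V)$ divided by this constant.

Put $\theta=\theta_0-\gamma t$, $ds=dt/\theta$ and $x=d(\theta)^{-1}z$. Then $\Theta(x)=\theta$ and $v(x)=-\frac12B_0^*Fz$. By (2.4), $x(t)$ solves (2.3). It is periodic if $\gamma=0$. So it remains to solve (3.13) with only four consecutive $\varepsilon_j$ different from zero, all of the required size.

*Step 2. Choice of a depth $k$ and of the frequency $\omega$.* We choose them so that
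$$k/N\to\kappa\in(0,1),\qquad \omega/N\to\eta>0, \tag{3.14}$$
and so that $|Y_N|/|\tau_k|$ is small.

Let $\gamma<4/5$, and let $k$ maximize $b_k$. Since
$$\frac{b_{j+1}}{b_j}=\frac{(N+j+1)(N-j)}{(1-\gamma)(2j+1)(2j+2)},$$
we have $\kappa=(5-4\gamma)^{-1/2}$. By (3.8), $b_k\ge\beta^{2N}/(2N+2)$. Define $\omega$ by
$$\omega^2+(k+1)^2\gamma^2=4(1-\gamma)(N+k+1)(N-k).$$
This is possible for large $N$, and $\eta^2=\kappa^2(4-5\gamma)(4-3\gamma)>0$.

Replace $\binom{2j}j$ by the larger number $4^j$ in the $j$-th term of (3.6). The ratio of consecutive terms becomes
$$\frac{4(1-\gamma)(N+j+1)(N-j)}{\omega^2+(j+1)^2\gamma^2}.$$
It decreases in $j$ and equals 1 at $j=k$, so the $k$-th of the new terms is the largest. Since $4^k\le2\sqrt N\binom{2k}k$, we obtain
$$|Y_N|^2\le2\sqrt N(N+1)\frac{|\tau_k|^2}{b_k},\qquad\text{and hence}\qquad \frac{|Y_N|}{|\tau_k|}\le CN^{5/4}\beta^{-N}. \tag{3.15}$$

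Now let $\gamma\ge4/5$. Let $k$ maximize $\tau_k^0=p_k\gamma^{-k}/k!$, so that $\kappa=(1+\gamma)^{-1/2}$. Put $\omega=\eta N$, where $\eta>0$ satisfies $qe^{2\eta}<\beta$. By (3.6) and (3.9), $|Y_N|\le P_N(2/\gamma-1)$. The inequality $\prod_{j\ge1}(1+a^2/j^2)\le e^{\pi a}$ for $a\ge0$ gives $|\tau_k|\ge e^{-2\omega}\tau_k^0$. Hence, by (3.9) and (2.7),
$$\frac{|Y_N|}{|\tau_k|}\le CN^{3/2}e^{2\eta N}\beta^{-N}. \tag{3.16}$$

*Step 3. The vectors $f_j$ for $j$ near $k$.* Let $U$ be the matrix with rows $\sqrt{N/m}\,(\ell_m-\ell_{m-1})$, $1\le m\le N$. By (3.2), $U^*U=2NF$. The relation $p_{l-1,j}=p_{l,j}(l-j)/(l+j)$ gives $Uf_j=g(j/N)$, where
$$g_m(y)=\sqrt{\frac Nm}\;\frac{2Ny}{m+Ny}\prod_{l=m+1}^N\frac{l-Ny}{l+Ny}.$$

In the complex disc $|y-\kappa|\le\kappa/2$, every factor of the product has modulus at most 1. Those with $l\ge N/2$ make up at least half of the factors, and their moduli are at most a constant $q_0<1$. Thus
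$$|g_m(y)|\le2\sqrt{N-m+1}\;q_0^{(N-m)/2}.$$
So $\|g\|$ is bounded in the disc uniformly in $N$. By Cauchy's estimates, $\|g'\|$ and $\|g''\|$ are uniformly bounded near $\kappa$. Put $E=g'(k/N)$. This is a real vector, and its last coordinate is $2/(1+k/N)^2$. We conclude that
$$Uf_{k+j}=g(k/N)+\frac jNE+O(N^{-2})\quad(0\le j\le3),\qquad \tfrac12\le\|E\|\le C. \tag{3.17}$$

Let $Z=\sum_{j\ge1}Z_je_j$. Then $\ell_m(Z)=Y_m-1$, and (3.6) shows that $1\le|Y_m|\le|Y_N|$ for $m\le N$. Therefore
$$\|UZ\|^2\le4N|Y_N|^2\sum_{m=1}^N\frac1m\le CN^{3/2}|Y_N|^2. \tag{3.18}$$

*Step 4. Solution of (3.13).* Only $\varepsilon_k,\dots,\varepsilon_{k+3}$ will be nonzero. For $0\le j\le3$ set
$$\mu=N^{3/4}|Y_N|\frac{\tau_k}{|\tau_k|},\qquad w_j=\frac{\tau_{k+j}\,|\tau_k|}{|\tau_{k+j}|\,\tau_k},\qquad \alpha_j=\varepsilon_{k+j}\frac{|\tau_{k+j}|}{|\mu|}.$$
The $\alpha_j$ are real unknowns, and
$$V/\mu=Z/\mu+\sum_{j=0}^3\alpha_jw_jf_{k+j}.$$

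By (3.14), $w_j\to w^j$, where $w=|i\eta-\kappa\gamma|/(i\eta-\kappa\gamma)$ is not real. Consider the real-linear map
$$\mathbb R^4\to\mathbb C^2,\qquad \alpha\mapsto\Big(\sum_j\alpha_jw_j,\ \sum_jj\alpha_jw_j\Big).$$
Its limit as $N\to\infty$ is injective, because a nonzero real polynomial of degree at most 3 cannot have a nonreal double root. So for large $N$ the map has a uniformly bounded inverse.

For $\zeta\in\mathbb C$ let $\alpha(\zeta)$ be the preimage of $(\zeta_0,N\zeta)$, where $\zeta_0=-(Y_N+1)/\mu$. Note that $|\zeta_0|\le2$. Since $\ell_N(f_j)=1$, the first equation in (3.13) holds for every $\zeta$. By (3.17) and (3.18),
$$UV/\mu=\zeta E+O(1)\qquad\text{uniformly for }|\zeta|\le N.$$
Hence the continuous function $\Psi(\zeta)=2N\mu^{-2}V^{\mathsf T}FV$ satisfies
$$\Psi(\zeta)=\zeta^2\|E\|^2+O(1+|\zeta|).$$
On a circle $|\zeta|=C_1$, with $C_1$ large and independent of $N$, the first term dominates. So $\Psi$ has winding number 2 on this circle and vanishes at some point inside it. At that point both equations (3.13) hold, and $|\alpha_j|\le CN$.

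By (3.1) and (3.14), the ratios $|\tau_{k+j}/\tau_k|$ are bounded away from zero. Therefore
$$|\varepsilon_{k+j}|\le CN^{7/4}|Y_N|/|\tau_k|.$$
Only $\rho_{k-1},\dots,\rho_{k+3}$ can be nonzero, and (3.15) and (3.16) give the stated bounds for them. ∎

**Remark 3.1.** Superdiagonal perturbations are also general, and $\theta_0$ may be arbitrarily small. So the obstruction applies to the setting of Theorem 3.2 as well, and shrinking the domain $Q$ does not remove it.

### 3.4. Comparison of the three ranges

**Theorem 3.4.** *Relations (1.3) hold for all $N\ge2$ and any number of chains. Moreover, with an absolute constant $C$,*
$$\frac{\varphi^{-N}}{800N^9}\le\Delta_*\le CN^3\varphi^{-N}. \tag{3.19}$$
*The bounds (3.19) remain true if only constant perturbations are allowed in Definition 1.2.*

*Proof.* Apply Theorem 3.1 with $\gamma=1/N$. Then $\sigma\ge1/2$ and $\beta^N\le\varphi^N(1-1/N)^{-N/2}\le2\varphi^N$. This gives the lower bound in (3.19). For large $N$ the upper bound follows from Theorem 3.3 with $\gamma=0$. For the remaining $N$ we enlarge $C$ and use $\Delta_*\le1$, which holds because $\rho_{N-1}\equiv-1$ makes $\xi_N$ constant.

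For the other two ranges we use (3.1)–(3.3) and (3.5). They show that in each chain
$$F_{jk}\approx p_jp_k,\qquad p_{k+1}\approx p_k,\qquad (F^{-1})_{kk}\approx((F^1)^{-1})_{kk}\approx(k!)^{-2}.$$
By (2.6) and (2.7), $\sum_kp_k/k!\le\lambda^N$ in each chain. In the longest chain this sum is $\approx\lambda^N$. Neighboring terms differ by at most a polynomial factor, so there is an index $m$ with $1\le m<N$ and $p_m/m!\approx\lambda^N$.

Consider $\Delta_\Theta$. For a superdiagonal $R$ of size at most $\Delta$, (3.1) and (3.4) give $\|Rz\|_F\le N^2\Delta\lambda^N\|z\|_F$. So (2.5) yields $\Delta_\Theta\ge\lambda^{-N}/(2N^2)$.

Conversely, take $R=\pm\Delta e_{m+1}e_m^*$ in the longest chain. Then $(Fz,Rz)=\pm\Delta(Fz,e_{m+1})(z,e_m)$. On the unit sphere of a Euclidean space, the modulus of the product of two linear functionals attains at least half the product of their norms. Hence for a suitable sign and a suitable $z$ with $\|z\|_F=1$,
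$$\dot\Theta\ge-1+\frac{\Delta}{4N^2}\sqrt{F_{m+1,m+1}(F^{-1})_{mm}}.$$
The square root is $\approx\lambda^N$, so $\Delta_\Theta\approx\lambda^{-N}$.

Finally, consider $\Delta_G$. Both factors of $\widetilde G$ are block diagonal and have nonnegative elements. The spectral radius of $\widetilde G$ is therefore at least
$$\widetilde G_{mm}\ge2((F^1)^{-1})_{mm}F_{m,m+1}\approx\lambda^{2N}.$$
On the other hand, positive definiteness gives $|((F^1)^{-1})_{jl}|\le N^C/(j!\,l!)$. Thus $\widetilde G_{jk}\le N^{C'}\lambda^Np_k/j!$ in each block. This majorant has rank one, and its spectral radius is at most $N^{C'}\lambda^{2N}$. Hence $\Delta_G\approx\lambda^{-2N}=(17+12\sqrt2)^{-N}$. ∎

**Remark 3.2.** Let $\mathcal T(\Delta)$ be the supremum of $T(x_0,R)/\Theta(x_0)$ over all trajectories of (2.3) with $x_0\neq0$ and all superdiagonal perturbations of size at most $\Delta$. Every $q\in(\varphi,\lambda)$ equals $\beta(\gamma)$ for exactly one $\gamma\in(0,1)$, and
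$$\frac1\gamma\le\liminf_{N\to\infty}\mathcal T(q^{-N})\le\limsup_{N\to\infty}\mathcal T(q^{-N})\le\frac{4q}{(q-1)^2}\cdot\frac1\gamma<\frac{17}\gamma.$$
To see this, apply Theorem 3.1 with $\gamma'<\gamma$ and Theorem 3.3 with $\gamma''>\gamma$, and let both tend to $\gamma$. We have not determined the exact limit, nor the exact power of $N$ in (3.19).

### 3.5. Example: two sizes on either side of the threshold

Let $K=0$ and consider system (1.2). For $1<q\le\varphi^2$ the equation $\beta(\gamma)=q$ has the solution $\gamma=1-(q-1/q)^{-2}$.

*The first case.* Let $|\rho_k|\le2^{-N}$. Here $\gamma=5/9$ and $L=8$. For large $N$ this range exceeds $\Delta_\Theta$ by an exponential factor, and $\Theta$ increases along parts of some trajectories. Nevertheless the control (2.2) satisfies $\|u\|\le1$ and steers every point of $\mathbb R^n$ to the origin. The worst ratio $T/\Theta(x_0)$ lies between $9/5-o(1)$ and $72/5+o(1)$.

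*The second case.* Let $|\rho_k|\le(2/3)^N$. Here $\gamma=-11/25$. For large $N$ a constant perturbation of at most five elements sends trajectories to infinity from points arbitrarily close to the origin. Applying Theorems 3.1 and 3.3 as in Remark 3.2, we find that the supremum of $\limsup_{t\to\infty}\Theta(x(t))/t$ over all perturbations of this size and all trajectories tends to $11/25$ as $N\to\infty$.
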